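# On a short proof that capped, myopic, risk-neutral traders drive a binary LMSR market to a median belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho (2017) studied a binary prediction market run by the logarithmic market scoring rule (LMSR), in which trading takes place in rounds and all traders face the same cap on their net position per round. His main theorem states that myopic, risk-neutral traders with fixed beliefs and sufficient budgets bring the price to a median belief in finitely many rounds. We give a simpler, self-contained proof in the same model. It rests on one counting inequality at the closing price of a round, and it treats odd and even populations together. The proof also gives an explicit bound on the number of rounds, which is attained for every population size. We further verify that each round ends after finitely many trades, whatever the trading order.

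**Keywords:** Prediction markets; Market scoring rules; Median belief; Finite convergence

## 1. Introduction

We revisit the question of which summary of a crowd's beliefs a prediction market reports. When risk-neutral agents trade myopically and without limits against an automated market maker, each one moves the price to his own belief. The final price then reflects only the last trader.

Carvalho [1] proposed a remedy for binary markets run by the *logarithmic market scoring rule* (LMSR): divide trading into rounds, and give every agent the same cap on his net position in each round. His main result [1, Theorem 1] concerns myopic, risk-neutral agents with fixed beliefs and sufficient budgets. After finitely many rounds, the closing price equals the median belief if the number of agents is odd, and a point between the two middle beliefs if it is even.

The original proof reasons forward from the *opening* price of a round, matching buyers with sellers whose trades cancel. This is delicate, because agents may trade repeatedly, in any order, and may change sides as the price moves.

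We reason backward from the *closing* price. When a round closes, every agent whose belief exceeds the price holds the largest permitted position, since he would otherwise still be buying. If the closing price is below every median, these agents form a strict majority. Their purchases then exceed everyone else's sales by at least one full cap, so the log-odds of the price rose by at least a fixed amount during the round. The history of trades within the round is irrelevant.

In summary, we derive the agents' behavior from one derivative and check that rounds end (Section 3.2). We then obtain Carvalho's theorem, with no additional assumptions and with an explicit number of rounds, from the count just described (Section 3.3). That number cannot be lowered in general (Section 3.4).

## 2. Related work

The closest work is [1], whose Appendix C contains the only earlier proof of the theorem that we know of. That proof argues separately that the median is stationary, that the price advances toward it, and that the price does not overshoot it. It then adapts these arguments to even populations. We replace all of these steps with one inequality.

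We also supply two points that [1] leaves implicit. First, finite convergence is inferred there from strictly monotone prices and the finite number of contracts needed to reach the median. This inference needs a lower bound on the progress per round, which our inequality provides. Second, rounds are taken to end, which needs an argument because contracts are divisible. Our Proposition 2 serves only this purpose. The model, the theorem, the identity of the limit and the optimal trading rule are all due to Carvalho.

LMSR is due to Hanson [2], and its formulae in terms of contracts appear in Berg and Proebsting [3]. It is standard that LMSR trades are additive in log-odds; see, e.g., [1, Eq. (4)]. Adding up the demand of risk-neutral agents on each side of a price is familiar from static analyses such as Manski's [4].

Other convergence results concern different trader models. Sethi and Vaughan [5] and Yu et al. [6] study risk-averse agents. Hu and Storkey [7] model agents by risk measures and interpret trading as sequential minimization of a global objective.

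Our argument also has a counterpart in optimization. In the notation of Section 3, Eqs. (3) and (4) say that $\ell(p^{(t)})$ minimizes

$$y\sum_{i=1}^n|q-\ell(f_i)|+\tfrac12\big(q-\ell(p^{(t-1)})\big)^2$$

over $q\in\mathbb R$. A round is therefore one step of the proximal point algorithm [8]. Li and Osher [9] gave a median formula for minimizers of this form, and Ferris [10] proved finite termination of the algorithm for convex functions with weak sharp minima. The idea of bounding a step by the slope at its endpoint belongs to that literature, and our count is an elementary instance of it. We use none of these results in the proofs.

## 3. Modeling markets and agents

We work in the model of [1, Section 3]. A contract pays one unit if a given event occurs and nothing otherwise. Contracts are divisible and may be sold short. There are $n\ge1$ agents, who assign the event fixed probabilities (beliefs)

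$$0<f_1\le f_2\le\dots\le f_n<1.$$

The set of medians is

$$M=\big[f_{\lceil n/2\rceil},\,f_{\lfloor n/2\rfloor+1}\big].$$

It consists of the median belief alone when $n$ is odd, and it is the *median interval* when $n$ is even.

Trading takes place in rounds $t=1,2,\dots$. Agent $i$'s *position* $g_i$ is the number of contracts he has bought in the current round minus the number he has sold in it. Positions start each round at zero and must always satisfy $-y\le g_i\le y$, where $y>0$ is the *cap*. Budgets suffice for all permitted trades.

The initial price is $p^{(0)}\in(0,1)$. Round $t$ opens at price $p^{(t-1)}$ and closes at price $p^{(t)}$, with closing positions $g_i^{(t)}$. The proofs of the numbered statements below are in the appendices.

### 3.1. Logarithmic market scoring rule

Fix a liquidity parameter $0<b<\infty$. At price $p$, an order for $x\in\mathbb R$ contracts costs $C(p,x)$ and moves the price to $Q(p,x)$, where

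$$C(p,x)=b\ln\big(1-p+pe^{x/b}\big),\qquad Q(p,x)=\frac{pe^{x/b}}{1-p+pe^{x/b}}.\tag{1}$$

A negative $x$ is a sale. Define the scaled log-odds $\ell(p)=b\ln\frac{p}{1-p}$, which is strictly increasing on $(0,1)$. Directly from Eq. (1),

$$\frac{\partial C}{\partial x}(p,x)=Q(p,x),\qquad \ell\big(Q(p,x)\big)=\ell(p)+x.\tag{2}$$

Summing the second identity over the trades of a completed round gives

$$\ell(p^{(t)})-\ell(p^{(t-1)})=\sum_{i=1}^n g_i^{(t)}.\tag{3}$$

### 3.2. Agents' trading behavior

Agents are *risk neutral* and *myopic*. This means that, at price $p$, agent $i$ chooses the order $x$ that maximizes its expected profit $xf_i-C(p,x)$, subject to $-y\le g_i+x\le y$. The resulting rule is that of [1, Propositions 1 and 2], which we derive afresh.

**Proposition 1.** *A risk-neutral, myopic agent $i$ has a unique optimal order. If $p<f_i$, he buys until the price reaches $f_i$ or his position reaches $y$, whichever happens first. If $p>f_i$, he sells until the price reaches $f_i$ or his position reaches $-y$, whichever happens first. If $p=f_i$, he does nothing.*

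**Proof.** Given in Appendix A.

As long as some agent has a nonzero optimal order, one such agent executes it, and we call this a *trade*. The choice of agent is arbitrary. The round closes when all optimal orders are zero. By Proposition 1, the closing positions satisfy

$$f_i>p^{(t)}\ \Longrightarrow\ g_i^{(t)}=y,\qquad\quad f_i<p^{(t)}\ \Longrightarrow\ g_i^{(t)}=-y.\tag{4}$$

The next proposition confirms that closing prices exist.

**Proposition 2.** *In the above model, every round closes after finitely many trades, for every trading order.*

**Proof.** Given in Appendix B.

### 3.3. Convergence results

Let $m$ be the point of $M$ nearest to $p^{(0)}$. Let $\kappa$ be the smallest margin of a strict majority, so that $\kappa=1$ for odd $n$ and $\kappa=2$ for even $n$.

**Theorem 1.** *Let $n\ge1$ risk-neutral, myopic agents with fixed beliefs in $(0,1)$ and sufficient budgets trade in a binary LMSR market with liquidity $b>0$, cap $y>0$ per round, and initial price $p^{(0)}\in(0,1)$. Then, for every trading order,*

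$$p^{(t)}=m\qquad\text{for all }\ t\ \ge\ z:=\left\lceil\frac{|\ell(m)-\ell(p^{(0)})|}{\kappa y}\right\rceil .$$

*In particular, after finitely many rounds the closing price stays at the median belief if $n$ is odd, and at one point of the median interval if $n$ is even.*

**Proof.** Given in Appendix C.

The last sentence is [1, Theorem 1]. Ties among beliefs are allowed and need no separate treatment. The first step of the proof also recovers the monotonicity behind [1, Corollary 1].

**Corollary 1.** *Under the assumptions of Theorem 1, $p^{(t)}$ lies between $p^{(t-1)}$ and $m$, endpoints included, for every $t\ge1$.*

### 3.4. Numerical example

We borrow the parameters of [1, Section 4.1]: beliefs $0.2$, $0.65$ and $0.7$, with $b=100$, $y=5$ and $p^{(0)}=0.5$. Here $m=0.65$, $\ell(p^{(0)})=0$ and $\ell(m)\approx61.90$, so $z=13$. Each of the first twelve rounds closes with positions $(-5,5,5)$, which gives $\ell(p^{(12)})=60$ and $p^{(12)}\approx0.6457$. Round 13 closes at price $0.65$, with positions approximately $(-5,1.90,5)$. Every later round closes at that price, with positions $(-5,0,5)$.

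The bound is attained in the same way for every $n$. Choose any $p^{(0)}<m$ in $(0,1)$. Give $(n+\kappa)/2$ agents the belief $m$, and give the other $(n-\kappa)/2$ agents beliefs below $p^{(0)}$, so that $M=\{m\}$. By Corollary 1, no closing price is below $p^{(0)}$. By Eq. (4), each agent in the second group therefore closes every round at $-y$. Eq. (3) now shows that $\ell$ rises by at most $\kappa y$ per round, so the closing price cannot equal $m$ before round $z$.

## 4. Conclusion

For myopic, risk-neutral agents with fixed beliefs, Carvalho's median theorem follows from two facts about a completed round. The change in scaled log-odds is the sum of the closing positions, and every agent who disagrees with the closing price is at his cap. Counting those agents gives the limit, monotone convergence and an attained bound on the number of rounds. We have not revisited the binary-search procedure or the belief-revision models of [1], which are separate from its main theorem.

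## Appendix A. Proof of Proposition 1

By Eq. (2), the expected profit $xf_i-C(p,x)$ has derivative $f_i-Q(p,x)$. This is positive for $x<x^*$ and negative for $x>x^*$, where $x^*=\ell(f_i)-\ell(p)$ is the order that moves the price to $f_i$. The unique optimal order is therefore the point of $[-y-g_i,\,y-g_i]$ nearest to $x^*$. Since this interval contains $0$, that is the stated rule. □

## Appendix B. Proof of Proposition 2

Suppose that a round has infinitely many trades. Discard finitely many initial trades, so that every agent who still trades does so infinitely often. Call these agents *active*, and view the price as moving continuously during each trade.

By Proposition 1, a trade by agent $i$ either ends at price $f_i$ or leaves him blocked by his cap until the price crosses $f_i$. Hence the price visits every active belief infinitely often.

Let $h$ be the highest active belief. Nobody moves the price past his own belief, so after its first visit to $h$ the price never exceeds $h$. From then on, agents with belief $h$ never sell.

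If all active beliefs equal $h$, trading stops at that visit, a contradiction. Otherwise, let $h'<h$ be the next highest active belief. The price climbs from $h'$ to $h$ infinitely often, and only agents with belief $h$ buy at prices above $h'$. By Eq. (2), they buy at least $\ell(h)-\ell(h')>0$ contracts in total during each climb. Since they never sell, their total position grows without bound, contradicting the cap. □

## Appendix C. Proof of Theorem 1 and Corollary 1

Suppose that $k$ beliefs exceed the closing price of a round $s$. By Eq. (4), those $k$ agents close at $y$, and all others close at $-y$ or more. Eq. (3) gives

$$\ell(p^{(s)})-\ell(p^{(s-1)})\ \ge\ (2k-n)\,y.\tag{5}$$

We show that $p^{(t)}\ne m$ implies $t<z$. We may assume that $p^{(t)}<m$: replacing all prices and beliefs by their complements to $1$, and all positions by their negatives, preserves Eqs. (3) and (4) and the value of $z$.

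Since $m$ is a median, at least $n/2$ beliefs are at least $m$. By Eq. (5), a round that closes below $m$ therefore opened no higher than it closed. Applying this to rounds $t,t-1,\dots,1$ in turn yields

$$p^{(0)}\le p^{(1)}\le\dots\le p^{(t)}<m.\tag{6}$$

In particular $p^{(0)}<m$, so $m$ is the left endpoint $f_{\lceil n/2\rceil}$ of $M$. Hence at least $\lfloor n/2\rfloor+1=(n+\kappa)/2$ beliefs exceed each of $p^{(1)},\dots,p^{(t)}$. Summing Eq. (5) over $s=1,\dots,t$ gives

$$t\kappa y\ \le\ \ell(p^{(t)})-\ell(p^{(0)})\ <\ \ell(m)-\ell(p^{(0)}).$$

Thus $t<z$, which proves Theorem 1.

Corollary 1 is trivial if $p^{(t)}=m$, and otherwise follows from Eq. (6) or its mirror image. □

## References

[1] A. Carvalho, On a participation structure that ensures representative prices in prediction markets, Decis. Support Syst. 104 (2017) 13–25.

[2] R. Hanson, Combinatorial information market design, Inf. Syst. Front. 5 (1) (2003) 107–119.

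[3] H. Berg, T.A. Proebsting, Hanson's automated market maker, J. Prediction Markets 3 (1) (2009) 45–59.

[4] C.F. Manski, Interpreting the predictions of prediction markets, Econ. Lett. 91 (3) (2006) 425–429.

[5] R. Sethi, J.W. Vaughan, Belief aggregation with automated market makers, Comput. Econ. 48 (1) (2016) 155–178.

[6] D. Yu, J. Gao, W. Wu, Z. Wang, Price interpretability of prediction markets: a convergence analysis, arXiv:2205.08913, 2022.

[7] J. Hu, A. Storkey, Multi-period trading prediction markets with connections to machine learning, arXiv:1403.0648, 2014.

[8] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (5) (1976) 877–898.

[9] Y. Li, S. Osher, A new median formula with applications to PDE based denoising, Commun. Math. Sci. 7 (3) (2009) 741–753.

[10] M.C. Ferris, Finite termination of the proximal point algorithm, Math. Program. 50 (1991) 359–366.
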